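# Adaptive Candidate Points Without Autoregression: Central Limit Theorems Against Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Thompson sampling methods decide where to evaluate a Gaussian process (GP) sample after seeing earlier values of that sample. Doing so exactly, by autoregression, takes time cubic in the number $M$ of evaluations. We show that, for product kernels, a function drawn once in advance can take the place of autoregression. For every data set, a sum of $\tilde O(M^{3/2}/\epsilon)$ random tensor trains yields answers within total variation $\epsilon$ of the exact ones under *every* adaptive policy with $M$ noiseless queries. If queries are specified by $b$ bits and answers carry Gaussian jitter of size $\sigma\in(0,1]$, then $\tilde O(Mb^{3/2}/(\sigma\epsilon))$ trains suffice. For squared exponential and Matérn kernels, at fixed jitter, accuracy and input precision, this gives adaptive sampling in time nearly quadratic in $M$ and polynomial in the dimension. We also prove a dimension-free central limit theorem against adaptive noisy queries, for symmetric i.i.d. features with bounded twelfth moments. The exponent $3/2$ cannot be improved for Fourier features, nor for our sampler when $b$ is unrestricted.

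## 1 INTRODUCTION

Many high-dimensional Bayesian optimization (BO) methods choose their next experiment by Thompson sampling (TS), which maximizes a draw from a GP posterior (e.g. Eriksson et al., 2019). The draw is usually evaluated on finitely many candidate points. Fan and Pleiss (2026) observed that these points may depend on the draw itself. Their method, ACTS, samples a gradient, places candidates in the directions it suggests, and samples the values there conditionally on the gradient.

One would like to repeat this step and run an arbitrary optimizer on the draw. Fan and Pleiss identify an obstacle to each way of doing so. Autoregression is exact, but $M$ evaluations cost $O(M^3)$. Pathwise samples built from random features are cheap to evaluate, but they are inexact and may need a basis that grows quickly with the dimension $d$. Adaptivity makes the second obstacle harder to analyze, because an optimizer can steer towards the places where an approximation is wrong.

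This paper gives a pathwise sample that no policy with a given budget can tell apart from the exact one, up to error $\epsilon$. The policy may be fully sequential and use unlimited computation. For product kernels, $\tilde O(M^{3/2}/\epsilon)$ terms suffice without any noise. With constant jitter and fixed-precision inputs, the number of terms is *nearly linear* in $M$ and polynomial in $d$ (Theorem 1). For squared exponential and Matérn kernels, the total cost in this regime falls from cubic to nearly quadratic in $M$ (Corollary 1). We know of no earlier subcubic guarantee for fully adaptive sampling with polynomial dependence on $d$.

The same argument proves a general limit theorem. A normalized sum of $F$ symmetric i.i.d. random functions with bounded twelfth moments is indistinguishable from a GP under $M$ adaptive queries with constant noise, once $F\gg M^{3/2}\log M$ (Theorem 2). We complement these results with lower bounds (Theorem 3). One of them is a two-round, gradient-following policy of the kind that ACTS uses.

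## 2 BACKGROUND

**Thompson Sampling.** Let $f\sim\mathcal{GP}(0,k)$ be observed at $n$ inputs $\mathbf X$ with noise variance $\sigma_n^2$. Write $\mathbf y$ for the observations and $\widetilde K=k(\mathbf X,\mathbf X)+\sigma_n^2I$, which we assume invertible. TS draws a function from the posterior and returns the best point it finds on that draw.

**Adaptive Candidate Policies.** A *query* is a finite linear combination of values and mean-square partial derivatives of the draw, scaled to have prior variance at most one. A *policy* makes $M$ queries from a finite set $\mathcal Q$. Each query is a measurable function of the earlier answers and a random seed. Each answer carries independent $\mathcal N(0,\sigma^2)$ *jitter*, where $\sigma\ge0$.

We put $b=2+\log|\mathcal Q|$. For instance, $b=O(d)$ if $\mathcal Q$ contains all values and first partial derivatives at all double-precision vectors.

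A sampler is **$\epsilon$-exact** if, for every policy, the law of the seed and all $M$ answers is within total variation $\epsilon$ of its law under the exact posterior with the same jitter. Autoregression with an updated Cholesky factor is $0$-exact and costs $O(M^2)$ per query.

**Pathwise Sampling.** Wilson et al. (2020, 2021) turn a prior draw $\tilde f$ into a posterior draw by Matheron's rule,
$$
\tilde f(\cdot)+k(\cdot,\mathbf X)\widetilde K^{-1}\big(\mathbf y-\tilde f(\mathbf X)-\boldsymbol\varepsilon\big),\qquad \boldsymbol\varepsilon\sim\mathcal N(0,\sigma_n^2I). \tag{1}
$$
This is exact when $\tilde f$ is exact. In practice $\tilde f$ is a sum of $F$ random Fourier features (Rahimi and Recht, 2007).

For $M$ *fixed* points, Stephenson et al. (2022) obtain total variation $\epsilon$ with $F=O(M^2\log M/(\sigma^4\epsilon^2))$, which again costs cubic time. Their guarantee holds conditionally on most draws of the features. Ours average over the features, which are redrawn for each Thompson sample.

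**Other Related Approaches.** Iterative square-root methods (Pleiss et al., 2020) need the candidates in advance. High-dimensional limit theorems (Chernozhukov et al., 2026) treat fixed rectangles and polyhedra. Limit theorems for wide networks treat fixed inputs, or whole functions in transport metrics (Eldan et al., 2021; Favaro et al., 2025).

Several of our tools have precedents:

- We use Lindeberg's replacement method, with the geometric weights of Kane (2015).
- Our dyadic decomposition is that of the Rademacher–Menshov theorem.
- Adaptive algorithms have been bounded by Gaussian interpolation (Bansal and Sinha, 2021) and by likelihood-ratio martingales (Chen et al., 2022).
- Tensor-structured sketches appear in Rakhshan and Rabusseau (2020) and Ahle et al. (2020). Wacker et al. (2023) use complex weights to reduce the variance of tensor sketches.

## 3 PATHWISE SAMPLING FOR ADAPTIVE CANDIDATES

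Let $k(x,x')=\prod_{i=1}^dk_i(x_i,x_i')$ with $d\ge2$. The factors may be kernels on arbitrary sets. The squared exponential kernel, with any lengthscales, is an example.

**Intuition.** Write an exact draw as a sum of $T$ small Gaussian terms, and replace them one at a time by cheap random functions with the same covariance. Each replacement changes the likelihood of the answers by about $T^{-2}$ times a fourfold stochastic integral. A direct estimate charges $\sqrt M$ per integration, for a total error of $M^2/T$. This would give no saving over autoregression.

However, successive answers reveal orthogonal directions of the Gaussian part, whatever the policy does. We use this to reduce the cost of one integration to a logarithm, which gives $M^{3/2}/T$.

For a second saving we take complex features. Among any three factors, two are both conjugated or both unconjugated, and we make both of these integrations cheap. The third needs a union bound over a *single* query. This gives an error of order $M/T$.

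**Tensor-Train Features.** Let $A_i(\cdot)$ be independent matrix-valued functions with i.i.d. entries $(g+\mathrm ig')/\sqrt2$, where $g,g'\sim\mathcal{GP}(0,k_i)$ are independent. The matrix $A_1$ is $1\times D$, the matrix $A_d$ is $D\times1$, and the others are $D\times D$. Define
$$
\eta(x)=D^{-(d-1)/2}A_1(x_1)\cdots A_d(x_d),\qquad \xi=\sqrt2\,\mathrm{Re}\,\eta. \tag{2}
$$

> **Algorithm 1.** Hyperparameters: integers $\lambda\ge1$ and $T\ge4\lambda$.
> 1. Set $D=4d\lambda^2$ and $\rho^2=4\lambda/T$.
> 2. Draw independent copies $\xi_1,\dots,\xi_T$ of Eq. 2.
> 3. Set $\tilde f=\rho\sum_{t=1}^T(1+\rho^2)^{-t/2}\xi_t$.
> 4. Answer all queries from Eq. 1, adding the jitter.

**Theorem 1 (Informal).** *For every product kernel and data set, Algorithm 1 with logarithmic $\lambda$ is $\epsilon$-exact for $M$ adaptive queries with*

*(a) $T=\tilde O(M^{3/2}/\epsilon)$, for any $\sigma\ge0$ and any finite query set;*

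*(b) $T=\tilde O(Mb^{3/2}/(\sigma\epsilon))$, for $0<\sigma\le1$.*

Appendix B gives the formal statement. Neither bound depends on the data, the lengthscales or the conditioning of the candidates.

**Compatibility with ACTS and Local Methods.** In ACTS, the first $d$ queries read a gradient and the rest read the candidates. The theorem therefore covers ACTS and the multi-step extension proposed by Fan and Pleiss. It equally covers trust-region search, line search and evolution strategies on the draw. In each case the selected point is within $\epsilon$ in total variation of its law under exact autoregression.

**Computational Complexity.** Theorem 1 uses exact paths of the factor kernels. With positive jitter, finite expansions can replace them. We count real arithmetic operations, elementary functions and Gaussian draws, and charge $O(d)$ per kernel evaluation.

**Corollary 1.** *Let $k$ be a squared exponential kernel or a Matérn kernel of fixed smoothness $\nu$, with unit variance and any lengthscales. Let $\sigma,\sigma_n\in(0,1]$. Let the queries be values or first partial derivatives, with $\nu>1$ if Matérn derivatives are queried. Put*
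$$
T_*=\epsilon^{-1}M\min\{\sqrt M,\ b^{3/2}/\sigma\}.
$$
*There is an $\epsilon$-exact sampler with cost $\tilde O(d^3T_*+nd)$ per query, after a setup cost of $\tilde O(n^3+n^2d+nd^3T_*)$. For the squared exponential kernel on a domain of diameter $O(1)$ in lengthscale units, $d^3$ can be replaced by $d$.*

Here $\tilde O$ hides powers of $\log(2M(n+1)d/(\epsilon\sigma\sigma_n))$. The last case includes the unit cube with lengthscales of order $\sqrt d$. The total cost of the queries grows as $M^2$ at fixed jitter and $b$, and as $M^{5/2}$ with only logarithmic dependence on the jitter.

## 4 GENERAL FEATURES AND LOWER BOUNDS

### 4.1 An Adaptive Central Limit Theorem

With positive jitter, the first saving needs no product structure.

**Theorem 2.** *Let $\xi$ be a random function on a finite set of any size. Suppose that $\xi$ and $-\xi$ have the same law and that $\mathbb E|\xi(x)|^{12}\le1$ for all $x$. Let $f_F=F^{-1/2}\sum_{l\le F}\xi_l$ for independent copies $\xi_l$, and let $f$ be the centered GP with the same covariance. Under any policy with $M$ value queries and jitter $\sigma>0$, the laws of the answers for $f_F$ and $f$ are within total variation*
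$$
C\,\frac{M^{3/2}\log(2M)}{\sigma^3F},
$$
*where $C$ is an absolute constant.*

After rescaling, this covers Fourier features for every continuous stationary kernel. It also covers one-hidden-layer ReLU networks with Gaussian weights on inputs of bounded norm.

The policy may itself be a BO algorithm, with $f_F$ as its objective and $\sigma$ as its observation noise. The classical central limit justification for a GP prior thus extends to adaptively collected data.

### 4.2 Analysis and Ablations

The next result tests the choice of features, the restriction on query length, and the size of the sample. All three parts concern prior sampling.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) Fourier features. Take the squared exponential kernel on $\mathbb R$ and $\sigma\le1$. If $F\le cM^{3/2}$, then $F$ standard Fourier features are not $c$-exact, even for a non-adaptive policy.*

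*(b) Unrestricted queries. Let $M=2m$ and $\sigma\le1$. Take $k((s,t),(s',t'))=\langle s,s'\rangle\langle t,t'\rangle$ on unit vectors $s\in\mathbb R^m$, $t\in\mathbb R^{m+1}$. If $\lambda\ge\log M$ and $DT\le cM^{3/2}$, then a two-round policy shows that Algorithm 1 is not $\frac12$-exact.*

*(c) Description length. Let $\sigma\le1/10$, and suppose some $M$ points have Gram matrix $\succeq I/2$. No random function that can be described by $M-3$ bits is $\frac12$-exact.*

By (a), the exponent in Theorem 2 is sharp, and Fourier features cannot achieve Theorem 1(b).

In (b), take $\sigma=1$. A fixed list of $M$ queries has $b=O(\log M)$, so $\tilde O(M)$ trains suffice for it at constant error. One adaptive round raises the requirement to $M^{3/2}$, up to logarithms. By Theorem 1(a), further rounds raise it no more.

By (c), the description of a pathwise sample must in general grow at least linearly with $M$.

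## 5 DISCUSSION

Adaptive candidate policies do not require autoregression. For product kernels, one function drawn in advance serves every policy with a given budget, to any prescribed total variation error. With constant jitter and fixed-precision inputs, its number of terms is nearly linear in that budget.

**Limitations and Extensions.** We report no experiments. Our running times improve on Cholesky updates only when $M$ exceeds a polynomial in $d$ and $1/\epsilon$, and we have not optimized the logarithmic factors. The near-linear bound needs jitter. The noiseless bound counts trains and is not by itself a running-time bound. Our lower bounds concern the size of pathwise samples, so they do not exclude faster samplers of other kinds. The optimal dependence on $b$ and $\sigma$ remains open.

## A REPLACING ONE GAUSSIAN SUMMAND

Throughout, $C$ and $c$ are positive absolute constants and $\ell=\log(2M)$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_r$ for $L^r$ norms. The vectors $G,G'\in\mathbb R^p$ are independent standard Gaussians.

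We use the Burkholder–Davis–Gundy (BDG) inequality in the following form (Davis, 1976; Kallenberg and Sztencel, 1991). A continuous martingale $Y$ in a Hilbert space, started at zero, satisfies $\|\sup_t|Y_t|\|_r\le C\sqrt r\,\|[Y]^{1/2}\|_r$ for $r\ge2$. Here $[Y]$ is its total quadratic variation.

**Vector Model.** A policy picks $a_1,\dots,a_M$ from a set $\mathcal A\subset\mathbb R^p$ and receives $y_i=\langle a_i,X\rangle+\sigma z_i$, with $z_i$ independent standard normals. Let $\Delta_\sigma(X,X')$ be the supremum, over policies, of the total variation distance between the transcripts for $X$ and $X'$. By conditioning on the seed, it suffices to consider deterministic policies.

The quantity $\Delta_\sigma$ satisfies the triangle inequality. A policy can simulate extra noise or an independent summand $Y$. Hence $\Delta_\sigma$ is nonincreasing in $\sigma$, and for $s>0$,
$$
\Delta_\sigma(Y+sX,\ Y+sX')\le\Delta_{\sigma/s}(X,X'). \tag{3}
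$$

**Innovations.** Fix a deterministic policy and $\sigma>0$. Let $u_1,\dots,u_M$ be the standard basis of $\mathbb R^M$. Apply Gram–Schmidt to the vectors $(a_i,\sigma u_i)\in\mathbb R^{p+M}$ to obtain $\hat e_i$, and let $e_i\in\mathbb R^p$ be the first block of $\hat e_i$. It depends only on $y_1,\dots,y_{i-1}$. The numbers $\zeta_i=\langle\hat e_i,(X,z)\rangle$ and the answers determine each other sequentially.

If $X=G+v$ with $v$ fixed, Gaussian conditioning shows that $\zeta_i$ has law $\mathcal N(\langle e_i,v\rangle,1)$ given the past. Let $A$ have rows $a_i$. Then $P:=\sum_ie_ie_i^\top$ equals $A^\top(AA^\top+\sigma^2I)^{-1}A$, so
$$
P\preceq I,\qquad \operatorname{tr}P\le M,\qquad P\preceq\sigma^{-2}\sum_ia_ia_i^\top. \tag{4}
$$

From now on the policy is run on $X=G$. Realize the $\zeta_i$ as the unit increments of a Brownian motion $B$ on $[0,M]$. The process $e(t)=e_{\lceil t\rceil}$ is predictable.

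Let $\xi\in\mathbb R^p$ be independent of $B$ and symmetric, with identity covariance and finite eighth moments. For $\rho>0$ define
$$
(\mathcal Ig)_t=\int_0^t\langle\xi,e(s)\rangle g_s\,dB_s,\qquad \mathcal E=1+\rho\,\mathcal I\mathcal E.
$$
Thus $\mathcal E$ is an exponential martingale, and $\mathbb E_\xi\mathcal E_M$ is the likelihood ratio of the transcript for $G+\rho\xi$ against that for $G$. Let $\bar{\mathcal E}$ be $\mathcal E$ stopped on reaching $2$, and put
$$
Z_\xi=\mathbb E_\xi\big[(\mathcal I^4\bar{\mathcal E})_M\big].
$$
The first lemma reduces one replacement to a bound on $Z_\xi$.

**Lemma 1.** *Let $q\ge8$. Suppose $\|(\xi^\top P\xi)^{1/2}\|_q\le R$, and likewise for $G'$. Put $\theta=C_1\sqrt q\,\rho R$, with $C_1$ a large absolute constant. If $\theta\le1$, the transcripts for $G+\rho\xi$ and $G+\rho G'$ are within total variation*
$$
\rho^4\big(\|Z_\xi\|_2+\|Z_{G'}\|_2\big)+C\theta^{q/2}.
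$$
*Both norms are at most $CR^4$.*

*Proof.* Induction with BDG and Hölder's inequality gives, for bounded predictable $g$,
$$
\big\|\sup_t|(\mathcal I^jg)_t|\big\|_{8/j}\le(CR)^j\sup|g|,\qquad j=1,\dots,4. \tag{5}
$$
This proves the last claim. Define
$$
\tilde{\mathcal E}=\sum_{j=0}^3\rho^j(\mathcal I^j1)_M+\rho^4(\mathcal I^4\bar{\mathcal E})_M.
$$
It has mean one, and $\|\tilde{\mathcal E}\|_2\le C$ by Eq. 5.

Let $E$ be the event that $\mathcal E$ reaches $2$. Iterating the equation for $\mathcal E$ shows that $\tilde{\mathcal E}=\mathcal E_M$ outside $E$. By BDG,
$$
\Pr(E)\le\mathbb E\sup_t|\bar{\mathcal E}_t-1|^q\le\theta^q.
$$
Since $\mathcal E_M\ge0$ also has mean one, $\mathbb E[\mathcal E_M1_E]=\mathbb E[\tilde{\mathcal E}1_E]$. Therefore
$$
\mathbb E|\mathcal E_M-\tilde{\mathcal E}|\le2\,\mathbb E[|\tilde{\mathcal E}|1_E]\le C\theta^{q/2}.
$$
By the stochastic Fubini theorem, $\mathbb E_\xi(\mathcal I^j1)_M$ depends on the law of $\xi$ only through its moments of order $j$. For $j\le3$ these agree with the moments of $G'$. Subtracting the two likelihood ratios proves the lemma. ∎

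The proof did not use Eq. 4. It therefore also compares $\rho\xi$ with $\rho G'$, if we run the policy on $X=0$ and take $e_i=a_i/\sigma$.

The next lemma handles adaptivity. For a process $w$ write $\|w\|_{(r)}=\|(\int_0^M|w_t|^2dt)^{1/2}\|_r$.

**Lemma 2.** *Let $w_t$ be a predictable, square-integrable process of linear maps from $\mathbb R^p$ to a finite-dimensional real or complex Hilbert space. Put $W_t=\int_0^tw_s\,dB_s$ and $v_t=W_te(t)$. For $r\ge2$,*
$$
\|v\|_{(r)}\le C\ell\sqrt r\,\|w\|_{(r)}. \tag{6}
$$
*If $\mathcal A$ is finite, then also*
$$
\|v\|_{(r)}\le C\ell\sqrt r\,\frac{\sqrt M}{\sigma}\,|\mathcal A|^{1/r}\max_{a\in\mathcal A}\|wa\|_{(r)}. \tag{7}
$$

*Proof.* For $t\in(i-1,i]$ write $W_t=W_{i-1}+(W_t-W_{i-1})$. The binary expansion of $i-1$ splits $(0,i-1]$ into dyadic intervals. There is at most one of each length $2^h$, and there are $O(\ell)$ lengths. Let $W_J$ be the increment of $W$ over an interval $J$.

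Fix a length, and let $J$ range over the dyadic intervals of that length in $(0,M]$. The corresponding part of $v$ has squared $L^2(dt)$ norm at most
$$
\sum_J\sum_i|W_Je_i|^2=\sum_J\operatorname{tr}(W_JPW_J^*).
$$
By Eq. 4, on every path this is at most each of
$$
\sum_J|W_J|^2\qquad\text{and}\qquad\frac M{\sigma^2}\max_{a\in\mathcal A}\sum_J|W_Ja|^2.
$$
The intervals are disjoint. So the family $(W_J)_J$ is the final value of one vector martingale, with quadratic variation at most $\int|w_s|^2ds$. The same holds for $(W_Ja)_J$ with $w_sa$ in place of $w_s$. Apply BDG, and in the second case also use $\|\max_aS_a\|_r\le|\mathcal A|^{1/r}\max_a\|S_a\|_r$ for $S_a\ge0$. This bounds the part as in Eqs. 6 and 7, without the factor $\ell$.

Since $e$ is constant on unit intervals, the remaining part of $v$ is
$$
t\mapsto\int_0^M1\{s<t\le\lceil s\rceil\}\,w_se(s)\,dB_s.
$$
This is a stochastic integral with values in $L^2(dt)$. Its quadratic variation is at most $\int\operatorname{tr}(w_sPw_s^*)\,ds$, so BDG and Eq. 4 give the same two bounds. Add the $O(\ell)$ parts. ∎

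We now obtain the two savings described in Section 3. We use Bessel's inequality in this form: if $\mathbb E|\langle V,Y\rangle|^2\le\kappa|V|^2$ for all fixed $V$, then $|\mathbb E[Yg]|\le\sqrt\kappa\,\|g\|_2$. It follows from Cauchy–Schwarz.

**Lemma 3.** *(i) With $R$ as in Lemma 1, $\|Z_\xi\|_2\le C\ell R^3$.*

*(ii) Suppose $\xi=(\eta+\bar\eta)/\sqrt2$, where $\mathbb E|\langle V,\eta\otimes\eta\rangle|^2\le4|V|^2$ for all complex matrices $V$. Suppose $\mathcal A$ lies in the unit ball and $b\ge2+\log|\mathcal A|$. Then*
$$
\|Z_\xi\|_2\le C\ell^3b^{3/2}M/\sigma.
$$

*Proof.* (i) We have $Z_\xi=\int W_te(t)\,dB_t$ for the martingale $W_t=\mathbb E_\xi[\xi^\top(\mathcal I^3\bar{\mathcal E})_t]$. Itô's isometry and Eq. 6 with $r=2$ give $\|Z_\xi\|_2\le C\ell\|W_M\|_2$. Bessel's inequality and Eq. 5 give $\|W_M\|_2\le CR^3$.

(ii) Expand $\xi$ into $\eta$ and $\bar\eta$ in the three outer integrations. This writes $2^{3/2}Z_\xi$ as a sum of eight terms, indexed by $\eta_1,\eta_2,\eta_3\in\{\eta,\bar\eta\}$.

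To describe one term, define the 3-tensor
$$
w^{(3)}_t=\mathbb E_\eta\big[\eta_1\otimes\eta_2\otimes\eta_3\ \langle\xi,e(t)\rangle\,\bar{\mathcal E}_t\big].
$$
For $j=3,2,1$, obtain $w^{(j-1)}_t$ by inserting $e(t)$ into slot $j$ of $\int_0^tw^{(j)}_s\,dB_s$. The term equals $\int_0^Mw^{(0)}_t\,dB_t$, so its $L^2$ norm is at most $\|w^{(0)}\|_{(b)}$.

Choose two slots whose $\eta_j$ are equal, and call the other slot $j_0$. Apply Lemma 2 with $r=b$ to slots $1,2,3$ in that order. Use Eq. 7 at slot $j_0$ and Eq. 6 at the other two. The vector $a$ introduced by Eq. 7 is deterministic, so it passes inside the remaining integrals. Since $|\mathcal A|^{1/b}\le e$,
$$
\|w^{(0)}\|_{(b)}\le C\ell^3b^{3/2}\frac{\sqrt M}{\sigma}\max_{a\in\mathcal A}\|w^{(3)}[a]\|_{(b)},
$$
where $a$ is inserted in slot $j_0$.

The two open slots carry $\eta\otimes\eta$ or its conjugate. Taking $V=v\otimes v$ in the hypothesis gives $\|\langle v,\eta\rangle\|_4\le\sqrt2|v|$. Bessel's inequality and $\bar{\mathcal E}\le2$ now give, with norms taken over $\eta$ only,
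$$
|w^{(3)}_t[a]|\le4\,\|\langle a,\eta\rangle\|_4\,\|\langle\xi,e(t)\rangle\|_4\le C|e(t)|.
$$
Finally $\int|e(t)|^2dt=\operatorname{tr}P\le M$, so $\|w^{(3)}[a]\|_{(b)}\le C\sqrt M$. ∎

## B EXACTNESS OF THE SAMPLER

**Theorem 1.** *Let $\epsilon\in(0,1)$ and assume the following:*

> *A1. $k$ is a product of $d\ge2$ kernels, and $\widetilde K$ is invertible.*
>
> *A2. $\mathcal Q$ is a finite set of queries as defined in Section 2.*

*There is an absolute constant $C_0$ such that Algorithm 1 is $\epsilon$-exact for $M$ queries in each of these cases:*

*(a) $\sigma\ge0$, $\ \lambda\ge C_0\log(2M/\epsilon)$ and $T\ge C_0\lambda^5M^{3/2}/\epsilon$;*

*(b) $0<\sigma\le1$, $\ \lambda\ge C_0\log(2M/(\sigma\epsilon))$ and $T\ge C_0\lambda^5Mb^{3/2}/(\sigma\epsilon)$.*

We prove three lemmas first. They bound the moments of a train, treat positive jitter, and remove the jitter.

The queries and data involve finitely many functionals of each factor kernel. We may therefore work in a finite-dimensional product of feature spaces, $\mathbb R^p=\bigotimes_i\mathbb R^{p_i}$. We enlarge it if needed so that $p\ge M$.

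In this space the exact prior draw is $G$, and each $A_i$ is an array of i.i.d. standard complex Gaussians. We regard $\eta$, $\xi$ and $\tilde f$ as vectors and write $X$ for $\tilde f$.

The first lemma is the standard permutation expansion for random matrix product states (cf. Haferkamp et al., 2021).

**Lemma 4.** *The vector $\xi$ is symmetric with identity covariance. For $j\le2\lambda$ and every tensor $V$,*
$$
\mathbb E|\langle V,\eta^{\otimes j}\rangle|^2\le2\,j!\,|V|^2.
$$

*Proof.* Wick's formula assigns a permutation $\pi_i\in S_j$ to each $A_i$. Summing over the matrix indices gives
$$
\mathbb E\,\eta^{\otimes j}(\eta^{\otimes j})^*=\sum_{\pi_1,\dots,\pi_d}\ \prod_{i<d}D^{\operatorname{cyc}(\pi_i^{-1}\pi_{i+1})-j}\ \bigotimes_iU_{\pi_i}.
$$
Here $\operatorname{cyc}$ counts cycles, and the unitary $U_{\pi_i}$ permutes the $j$ copies of the $i$th feature space.

For $j=1$ this is the identity. In general $\sum_\pi D^{\operatorname{cyc}(\pi)}=D(D+1)\cdots(D+j-1)$, so the operator norm is at most $j!\,e^{dj^2/(2D)}\le2\,j!$. The law of $\eta$ is invariant under multiplication by unit complex numbers, which gives the claims about $\xi$. ∎

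A standard complex Gaussian $\eta$ satisfies the same bounds. All estimates below therefore apply to $G'$ as well.

**Lemma 5.** *Let $\mathcal A$ lie in the unit ball and $b=2+\log|\mathcal A|\le\infty$. For a large absolute constant $C_2$, suppose*
$$
0<\sigma\le1,\quad\lambda\ge C_2\log\frac{2M}{\sigma\epsilon},\quad T\ge\frac{C_2\lambda^5\Psi}{\epsilon},\quad\Psi=M\min\Big\{\sqrt M,\frac{b^{3/2}}\sigma\Big\}.
$$
*Then $\Delta_\sigma(X,G)\le\epsilon$.*

*Proof.* Take $q=4\lambda$. Lemma 4 gives $\|\langle v,\xi\rangle\|_q\le C\sqrt\lambda\,|v|$. By Minkowski's inequality conditionally on $B$, we may take $R=C\sqrt{\lambda M}$ in Lemma 1. Then $\theta^2\le C\lambda^3M/T\le e^{-2}$, and Lemmas 1 and 3 give
$$
\Delta_\sigma(G+\rho\xi,\ G+\rho G')\le C\rho^4\lambda^3\Psi+C\theta^{2\lambda}. \tag{8}
$$

Let $\alpha=(1+\rho^2)^{-1/2}$ and $H_t=\rho\sum_{s\le t}\alpha^s\xi_s+\alpha^tG$. In law, $H_t$ and $H_{t-1}$ are a common independent summand plus $\alpha^t(G+\rho\xi)$ and $\alpha^t(G+\rho G')$, respectively. By Eq. 3, the bound in Eq. 8 applies to each consecutive pair. Hence
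$$
\Delta_\sigma(H_T,G)\le C\lambda^5\Psi/T+C\lambda^3Me^{-2\lambda}.
$$

It remains to remove $\alpha^TG$, where $\alpha^T\le e^{-\lambda}$. A policy run on the zero vector chooses queries independent of $G$. By convexity, the relative entropy of its transcript with respect to that for $\alpha^TG$ is at most $\alpha^{2T}M/(2\sigma^2)$. Pinsker's inequality and Eq. 3 give $\Delta_\sigma(X,H_T)\le e^{-\lambda}\sqrt M/\sigma$. The three errors sum to at most $\epsilon$ when $C_2$ is large. ∎

**Lemma 6.** *Let $\mathcal A$ be the unit ball. Under the conditions on $\lambda$ and $T$ in Theorem 1(a), $\Delta_0(X,G)\le\epsilon$.*

*Proof.* It suffices to prove a bound of $C\epsilon$ and then rescale $\epsilon$.

Without noise, Gram–Schmidt lets us assume that the policy asks orthonormal queries along every answer sequence $y\in\mathbb R^M$. Let $A(y)$ have these queries as rows. The transcript for $G$ is then $\mathcal N(0,I_M)$.

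Run the same policy with artificial jitter $\tau=\epsilon/\sqrt M$. By Lemma 5, its transcript for $X$ is within $\epsilon$ of $\mathcal N(0,(1+\tau^2)I_M)$, hence within $C\epsilon$ of $\mathcal N(0,I_M)$. In particular, $|y|^2\le M/\epsilon$ with probability $1-C\epsilon$. We now compare the transcripts for $X$ with and without this jitter.

Given $A_1,\dots,A_{d-1}$ in every train, $X$ is centered Gaussian with covariance $\Sigma=\rho^2\sum_t\alpha^{2t}\Sigma_t$. The $\Sigma_t$ are i.i.d. with mean $I$. By Lemma 4, $\mathbb E(v^\top\Sigma_tv)^2\le C$ for unit $v$. Put $S(y)=A(y)\Sigma A(y)^\top$ and $m=\lfloor\rho^{-2}\rfloor$. We claim that, for each *fixed* $y$,
$$
\Pr\big(S(y)\not\succeq I/25\big)\le(CM)^Me^{-cm}. \tag{9}
$$

To see this, replace $A(y)\Sigma_tA(y)^\top$ by zero whenever its trace exceeds $LM$, for a large constant $L$. By Markov's inequality and Cauchy–Schwarz, the truncated quadratic form has mean at least $3/4$ at each unit vector. It is nonnegative and has bounded second moment. Its average over $t\le m$ is therefore at least $1/2$, except with probability $e^{-cm}$. A union bound over a $1/(8LM)$-net makes the average at least $1/4$ on the whole sphere. Since $m\rho^2\alpha^{2m}\ge1/(2e)$, Eq. 9 follows.

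Let $\varphi_S$ denote the $\mathcal N(0,S)$ density. Multiplying the successive conditional densities shows that, given $\Sigma$, the jittered transcript has density
$$
\varphi_{S(y)+\tau^2I}(y)\le(2\pi\tau^2)^{-M/2}.
$$
The ball $|y|^2\le M/\epsilon$ has volume at most $(2\pi e/\epsilon)^{M/2}$. Integrating Eq. 9 over this ball gives, for the *adaptively generated* $y$,
$$
\Pr\big(|y|^2\le M/\epsilon,\ S(y)\not\succeq I/25\big)\le\exp\big(CM\log(2M/\epsilon)-cm\big)\le\epsilon.
$$

On the rest of the ball, the noiseless transcript has conditional density $\varphi_{S(y)}(y)$, and
$$
\frac{\varphi_{S(y)}(y)}{\varphi_{S(y)+\tau^2I}(y)}\ge e^{-C\tau^2|y|^2}\ge e^{-C\epsilon}.
$$
The two transcripts thus have common mass at least $1-C\epsilon$. ∎

*Proof of Theorem 1.* Apply a query to Eq. 1. The answer is a constant, plus a linear function of $\boldsymbol\varepsilon$, plus $\langle a,X\rangle$ for a fixed vector $a$. The exact answer has $G$ in place of $X$. Here $|a|^2$ is at most the posterior variance of the query, which is at most one.

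The policy can simulate the first two terms, so we are in the vector model with $|\mathcal A|\le|\mathcal Q|$. Part (b) is Lemma 5. Part (a) is Lemma 6, since adding jitter cannot increase $\Delta$. ∎

## C THE ADAPTIVE CENTRAL LIMIT THEOREM

*Proof of Theorem 2.* By whitening, write $\xi(x)=\langle a_x,\xi\rangle$ for a symmetric vector $\xi$ with identity covariance. Let $u=3\sqrt{M/F}/\sigma$. We may assume that $\sqrt F\,u^3$ is below a small constant, as otherwise the claim is trivial.

Replace the summands by Gaussians one at a time. Suppose $l\ge1$ of them are already Gaussian. By Eq. 3, the next replacement is governed by Lemma 1 with $\rho=l^{-1/2}$ and jitter $\sigma'=\sigma\sqrt{F/l}$.

Take $q=12$. The last inequality of Eq. 4 and Minkowski's inequality allow $R=3\sqrt M/\sigma'$, so $\rho R=u$. By Lemma 3(i), the replacement costs at most $C(\ell\,l^{-1/2}u^3+u^6)$.

The first replacement costs at most $Cu^4$, by the remark after Lemma 1. The total is at most
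$$
C\big(\ell\sqrt F\,u^3+Fu^6+u^4\big)\le C\ell\sqrt F\,u^3.\qquad∎
$$

## D RUNNING TIME

*Proof of Corollary 1.* We keep the exact kernel in Eq. 1 and draw $\tilde f$ using a nearby kernel $\hat k$.

**Perturbing the kernel.** Suppose the covariances of all values and first derivatives involved change by at most $\delta$. The weights $w$ that a query places on the data satisfy $\sigma_n^2|w|^2\le1$, so $\|w\|_1\le\sqrt n/\sigma_n$. Inner products of the vectors $a$ therefore change by at most $\delta'=(1+\sqrt n/\sigma_n)^2\delta$.

In the vector model, the Gaussian transcript has density $\varphi_{S(y)}(y)$, where now $S(y)=A(y)A(y)^\top+\sigma^2I$. The quantity $y^\top S(y)^{-1}y$ is the sum of the squared innovations and has mean $M$. The relative perturbation of $S(y)$ is at most $M\delta'/\sigma^2$. The relative entropy between the two Gaussian transcripts is thus at most $CM^2\delta'/\sigma^2$, once this is small.

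It is therefore enough to achieve $\delta=e^{-c\Lambda}$ for a logarithmic $\Lambda$. The perturbed vectors have norm at most $2$, which only changes constants. If $\hat k$ is a sum of $J$ product kernels, we apply Lemma 5 to each independent component with error $\epsilon/(2J)$.

**Squared exponential kernel.** Rescale to unit lengthscales. Put $h=\Lambda^{-1/2}$ and $\psi_j(s)=(2h^2/\pi)^{1/4}e^{-(s-jh)^2}$. Poisson summation gives
$$
\sum_{j\in\mathbb Z}\psi_j(s)\psi_j(t)=e^{-(s-t)^2/2}\sum_{l\in\mathbb Z}e^{-\pi^2l^2\Lambda/2}\cos\big(\pi l(s+t)/h\big).
$$
At $s$, keep only the $O(\Lambda)$ indices with $|s-jh|\le\sqrt\Lambda$, for both $\psi_j$ and $\psi_j'$. Value and derivative covariances of the $d$-fold product then have error $Cde^{-c\Lambda}$. Coefficients are drawn on first use and stored. Evaluating the trains costs $\tilde O(TdD^2)=\tilde O(d^3T)$.

**Bounded domains.** Center the domain and truncate
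$$
k(x,x')=e^{-|x|^2/2}e^{-|x'|^2/2}\sum_{j\ge0}\langle x,x'\rangle^j/j!
$$
at $j=O(\Lambda)$. Up to the scalar factors, term $j$ is a product of $j$ linear kernels on $\mathbb R^d$. We sample the terms $j\le1$ exactly and use trains with $j$ factors for the others. Now $D$ is polylogarithmic and each matrix entry costs $O(d)$, so a query costs $\tilde O(dT)$.

**Matérn kernels.** With constants allowed to depend on $\nu$, use
$$
k(x,x')=\frac1{\Gamma(\nu)}\int_{\mathbb R}\exp\Big(\nu t-e^t-\tfrac\nu2e^{-t}|x-x'|^2\Big)dt.
$$
The integrand is analytic on $|\mathrm{Im}\,t|\le\pi/4$. With $s=\mathrm{Re}\,t$, it is bounded there by $\exp(\nu s-e^s/\sqrt2)$, uniformly in $x,x'$. Derivative covariances add a factor $C(1+e^{-s})$, which preserves integrability for $\nu>1$.

The trapezoidal rule with step $1/\Lambda$ therefore has error $Ce^{-c\Lambda}$ (Trefethen and Weideman, 2014). So does truncation to $|t|\le C\Lambda$. This gives a positive combination of $O(\Lambda^2)$ squared exponential kernels, each of which we approximate as above.

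Finally, Eq. 1 needs $n$ evaluations of $\tilde f$ and one linear solve at setup. It then adds $O(nd)$ operations per query. ∎

## E LOWER BOUNDS

*Proof of Theorem 3(a).* The standard sample is $\sqrt{2/F}\sum_lg_l\cos(\omega_lx+\phi_l)$, with $g_l,\omega_l$ standard normal and $\phi_l$ uniform. Query $x=L,2L,\dots,ML$.

As $L\to\infty$, the exact answers become independent and each $\omega_lL$ becomes uniform modulo $2\pi$. Both limits hold in total variation, so we may work in the limit. Define
$$
Z=\sum y_{i_1}y_{i_2}y_{i_3}y_{i_4},
$$
summing over the $\Theta(M^3)$ quadruples with $i_1<i_2<i_3<i_4$ and $i_1+i_4=i_2+i_3$. Under the exact law the terms are centered and orthogonal, so $\mathbb EZ^2\le CM^3$.

Under Fourier features each term has mean $3/(2F)$, so $\mu:=\mathbb EZ\asymp M^3/F$. Expand $\mathbb EZ^2$ in joint cumulants of the answers. Odd cumulants vanish, those of order $2j$ are $O(F^{1-j})$, and distinct answers are uncorrelated. Each block of size two thus forces a shared index between the two quadruples.

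Partitions with $0$, $1$, $2$ and $4$ such blocks contribute $O(M^6/F^2)$, $O(M^5/F^2)$, $O(M^4/F)$ and $O(M^3)$, respectively. For $F\le M^{3/2}$ this gives $\mathbb EZ^2\le C\mu^2$.

By Cauchy–Schwarz, $\Pr(Z\ge\mu/2)\ge1/(4C)$. Under the exact law the same event has probability $O(F^2/M^3)$. Taking $c$ small proves the claim. ∎

*Proof of Theorem 3(b).* The policy reads a gradient in $s$, moves to that direction, and reads a gradient in $t$. As in the attacks of Hardt and Woodruff (2013), its early answers select a direction correlated with the sketch.

Separating real and imaginary parts gives
$$
\tilde f(s,t)=\sum_{l\le r}\gamma_l\langle u_l,s\rangle\langle v_l,t\rangle,\qquad r=2DT,
$$
with independent standard Gaussian vectors $u_l,v_l$ and $1-1/m\le\sum\gamma_l^2\le1$. Put $\kappa=\sum\gamma_l^4\ge1/(4r)$. For small $c$ the hypothesis forces $m$ to be large. Index the coordinates of $t$ by $0,\dots,m$.

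*First round.* Take $t$ to be basis vector $0$ and query each basis vector $s$. The answers form a vector $Uw$. Here $U$ is the standard Gaussian matrix whose columns are the $u_l$ and the noise, and $w=(\gamma_1v_{1,0},\dots,\gamma_rv_{r,0},\sigma)$.

Let $\hat w=w/|w|$ and $s_*=Uw/|Uw|$. By Gaussian conditioning, we may write
$$
U^\top s_*=z+\beta\hat w,\qquad\beta=|U\hat w|-\langle z,\hat w\rangle,
$$
where $z$ is standard Gaussian and independent of $(w,U\hat w)$.

*Second round.* Take $s=s_*$ and query the other $m$ basis vectors $t$. Under the exact law the answers are i.i.d. $\mathcal N(0,1+\sigma^2)$. Under $\tilde f$ they are conditionally i.i.d. $\mathcal N(0,V+\sigma^2)$, where
$$
V=|\Gamma z+\beta\Gamma\hat w|^2,\qquad\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_r,0).
$$
With $\omega=\Gamma\hat w/|\Gamma\hat w|$,
$$
V\ge|\Gamma z|^2+\tfrac12\beta^2|\Gamma\hat w|^2-2\langle\Gamma z,\omega\rangle^2.
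$$
For suitable absolute constants, each of the following has probability at least $0.98$:

- $|\Gamma z|^2\ge1-1/m-C\sqrt\kappa$, by Chebyshev's inequality.
- $\langle\Gamma z,\omega\rangle^2\le C\sqrt\kappa$, since $\max_l\gamma_l^2\le\sqrt\kappa$.
- $\beta^2\ge m/2$.
- $|\Gamma\hat w|^2=\sum_l\gamma_l^4v_{l,0}^2/|w|^2\ge c_1\kappa$. This uses $\mathbb E|w|^2\le2$ and the Chernoff bound $\Pr(\sum_l\gamma_l^4v_{l,0}^2\le\delta\kappa)\le\sqrt{e\delta}$.

So $V\ge1-1/m+c_1m\kappa/4-C\sqrt\kappa$ with probability at least $0.9$. When $DT\le cM^{3/2}$, this exceeds $1+L/\sqrt m$, where $L$ can be made arbitrarily large by decreasing $c$.

The mean square of the second-round answers has relative standard deviation $\sqrt{2/m}$. Thresholding it separates the two laws by more than $1/2$. Rounding $s_*$ to a sufficiently fine net makes the query set finite. ∎

*Proof of Theorem 3(c).* Query the $M$ points. By Markov's inequality, with probability at least $3/4$ the sampler's answers lie within $2\sigma\sqrt M$ of one of at most $2^{M-3}$ fixed vectors.

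The exact answers have density at most $\pi^{-M/2}$. Each such ball therefore has exact probability at most $(8e\sigma^2)^{M/2}\le2^{-M}$. The total variation distance is at least $3/4-1/8>1/2$. ∎
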